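\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Optimal use of prior information in randomized\\ low-rank approximation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much prior knowledge of the dominant singular subspace can improve a randomized low-rank approximation, and which random test matrix achieves this improvement. The knowledge is an arbitrary set of candidate subspaces, and all laws of the test matrix are allowed. First, in the Frobenius norm, the least number of columns for a prescribed relative accuracy equals, up to absolute constants, the value of a convex program. The solution of this program gives the covariance matrix of an optimal Gaussian test matrix. Second, in the spectral norm, another convex program gives the minimax error with its leading constant, and a Gaussian test matrix again attains it. Third, we consider the Randomized Singular Value Decomposition with a warm start at principal angles $\theta_1,\dots,\theta_k$ from the dominant subspace. In large dimension and with $p\gg k$ columns, the optimal relative excess of the squared Frobenius error is $\sum_i(1-\cos\theta_i)^2/p$, in place of the classical $k/p$. Gaussian test matrices are also shown to be near-optimal under every convex constraint on the Gram matrix, but not under arbitrary constraints.
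\end{abstract}

\section{Introduction}

Randomized methods compress a large matrix by multiplying it with a few random vectors. They are used in principal component analysis, in preconditioning and in the learning of solution operators, and in many of these uses something is known about the matrix beforehand. Let $A\in\R^{n\times m}$ with $n\ge m$. We call any random matrix $\Omega\in\R^{m\times p}$ a \emph{sketch} with $p$ columns. Writing $\pi(Z)$ for the orthogonal projection onto the range of $Z$, we study the error
\begin{equation}\label{eq:error}
\norm{[I_n-\pi(A\Omega)]A}_{2,F}
\end{equation}
in the spectral and Frobenius norms.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A$, and fix a target rank $1\le k<m$. If the columns of $V_k\in\R^{m\times k}$ are $k$ dominant right singular vectors, then $A_k=AV_kV_k\T$ is a best approximation of rank $k$. Its error $\underline A_k=A-A_k$ is the benchmark for~\eqref{eq:error}.

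A \emph{prior} is a nonempty set $\PP$ of orthogonal projections of rank $k$ on $\R^m$. No structure is assumed. The matrix $A$ is \emph{compatible} with $\PP$ if $V_kV_k\T\in\PP$ for some choice of $V_k$. The law of the sketch may depend on $\PP$, but not otherwise on $A$. For $\eps\ge0$, we say that $\Omega$ is \emph{$\eps$-accurate} for $\PP$ if
\begin{equation}\label{eq:accurate}
\E\norm{[I_n-\pi(A\Omega)]A}_F^2\le(1+\eps)\norm{\underline A_k}_F^2\qquad\text{for every compatible }A.
\end{equation}
In the spectral norm, we measure the quality of $\Omega$ by
\[
r_2(\Omega,\PP)=\sup\Big\{\frac{\E\norm{[I_n-\pi(A\Omega)]A}_2}{\sigma_{k+1}}:\ A\text{ compatible},\ \sigma_{k+1}>0\Big\}.
\]
Our aim is to optimize these two criteria over all sketches, for every prior.

\subsubsection*{Related research}

The case without prior information is well understood. Halko, Martinsson and Tropp~\cite{HMT} showed that a standard Gaussian sketch satisfies~\eqref{eq:accurate} for all $A$ with $\eps=k/(p-k-1)$. Epperly and Webber~\cite{EW} proved that the best worst-case factor over all sketches is $\frac{m-p}{m-k}\big(1+\frac{k}{p-k-1}\big)$, and that the standard Gaussian sketch attains it. Witten and Cand\`es~\cite{WC} identified the worst case in the spectral norm. These optimality results rest on rotation invariance, which a prior destroys.

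Boull\'e and Townsend~\cite{BT} proposed to encode prior information in the covariance matrix of a Gaussian sketch. Diouane, G\"urol, Scotto di Perrotolo and Vasseur~\cite{DGSV}, whose work is our starting point, bounded the expected error in both norms for a general mean and a general covariance matrix; see also~\cite{SDGV}. Precise descriptions of the error of a given Gaussian sketch on a given matrix appear in~\cite{AGH,DLLM,DR}. All these results analyze a law that has already been chosen. Sketches can also be trained numerically on sample matrices~\cite{IVY}. We know of no earlier characterization of the best achievable error under a general prior.

\subsubsection*{Motivations}

When a sequence of related matrices is processed, the subspaces computed earlier carry information on the next one. The authors of~\cite{DGSV} conclude with the expectation that such information, placed in the covariance matrix, improves the approximation. This raises three questions. Which covariance matrix should be used? How many columns does it save? Could a sketch that is not Gaussian do better?

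\subsubsection*{Contributions}

We answer these questions for every prior by means of two convex programs. For $\eps>0$, a positive semidefinite $Q\in\R^{m\times m}$ and a projection $P$, let
\begin{equation}\label{eq:kappa}
\begin{aligned}
c_\eps(Q,P)&=\min\big\{\tr\big(M\T(\eps I+Q)^{-1}M\big):\ M\in\R^{m\times m},\ M+M\T\succeq P\big\},\\
\kappa_\eps(\PP)&=\min_{Q\succeq0}\Big\{\tr Q+\sup_{P\in\PP}c_\eps(Q,P)\Big\}.
\end{aligned}
\end{equation}
Theorem~\ref{thm:F} shows that, for $\eps\le1$, the least number of columns of an $\eps$-accurate sketch is $\kappa_\eps(\PP)$ up to absolute constants. A centered Gaussian sketch with covariance matrix $\eps I+Q$ attains it.

For $P=VV\T$ with $V\T V=I_k$, let $\mu(Q,P)=\lambda_{\min}(V\T QV)$ and
\begin{equation}\label{eq:mu}
\mu_p(\PP)=\max\Big\{\inf_{P\in\PP}\mu(Q,P):\ 0\preceq Q\preceq I,\ \tr Q\le p\Big\}.
\end{equation}
Theorem~\ref{thm:S} shows that the infimum of $r_2(\Omega,\PP)$ over sketches with $p<m$ columns is $(1+o(1))\mu_p(\PP)^{-1/2}$ as $p/k\to\infty$, uniformly in $m$ and $\PP$. An optimal covariance matrix has the form $Q(I-Q)^{-1}$.

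Theorem~\ref{thm:convex} extends the near-optimality of Gaussian sketches to arbitrary convex information on $A\T A$. Theorem~\ref{thm:warm} gives the value of a warm start with the sharp leading constant.

\subsubsection*{Structure of the manuscript}

Section~\ref{sec:prelim} fixes notation and recalls known results. Section~\ref{sec:main} contains the general analysis, with a deterministic part followed by a stochastic part. Section~\ref{sec:warm} treats warm starts. Section~\ref{sec:illus} solves the design problem for smoothness priors and exhibits information that no Gaussian sketch can use. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Gaussian matrices}
We write $\Omega\sim\N(\widehat\Omega,K)$ if $\Omega=\widehat\Omega+K^{1/2}G$, where $G$ is standard, that is, has independent $\N(0,1)$ entries. Then $A\Omega\sim\N(A\widehat\Omega,AKA\T)$ belongs to the model of~\cite{DGSV}. If $G\in\R^{k\times p}$ is standard and $p\ge k+2$, then~\cite[Appendix A]{HMT}
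\begin{equation}\label{eq:wishart}
\E(GG\T)^{-1}=I_k/(p-k-1).
\end{equation}

\paragraph{Symmetric matrices}
The symbol $\preceq$ denotes the positive semidefinite order, $X_+$ the positive part of a symmetric matrix, and $X^\dagger$ the Moore--Penrose inverse. The map $(M,K)\mapsto\tr(M\T K^{-1}M)$ is jointly convex for $K\succ0$. The objective in~\eqref{eq:kappa} is therefore convex and finite on $\{Q\succ-\eps I\}$, hence continuous, and its minimum over $Q\succeq0$ is attained. The objective in~\eqref{eq:mu} is concave and continuous. For a finite prior, both problems are semidefinite programs.

\paragraph{The residual matrix}
For $H=A\T A$, we set $H/\Omega=A\T[I_n-\pi(A\Omega)]A$. Its trace and its spectral norm are the squares of the two errors in~\eqref{eq:error}. By the definition of an orthogonal projection,
\begin{equation}\label{eq:primal}
x\T(H/\Omega)x=\min_{\xi\in\range(\Omega)}(x-\xi)\T H(x-\xi).
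\end{equation}
Thus $H/\Omega$ depends on $A$ only through $H$, and it increases with $H$. Moreover, $\tr(H/\Omega)$ is the minimum of $\norm{A(I-\Xi)}_F^2$ over all $\Xi\in\R^{m\times m}$ with $\range(\Xi)\subset\range(\Omega)$. Since $yy\T\preceq H$ means that $y=A\T z$ with $\norm z\le1$, we also have
\begin{equation}\label{eq:dual}
\norm{H/\Omega}_2^{1/2}=\max\{\norm y:\ yy\T\preceq H,\ \Omega\T y=0\}.
\end{equation}
As $n\ge m$, every $H\succeq0$ has the form $A\T A$.

\paragraph{Reference error bounds}
Let $B$ have singular values $s_1\ge s_2\ge\cdots$, and let $G$ be standard with $p$ columns. Then
\begin{align}
\E\norm{[I-\pi(BG)]B}_F^2&\le\frac{p-1}{p-j-1}\sum_{l>j}s_l^2,&&0\le j\le p-2,\label{eq:hmtF}\\
\E\norm{[I-\pi(BG)]B}_2&\le\Big(1+\sqrt{\tfrac{j}{p-j-1}}\Big)s_{j+1}+\frac{e\sqrt p}{p-j}\Big(\sum_{l>j}s_l^2\Big)^{1/2},&&2\le j\le p-2.\label{eq:hmtS}
\end{align}
See~\cite[Theorems 10.5 and 10.6]{HMT} and, for this form of the first bound,~\cite[Theorem 3.1]{EW}.

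\paragraph{Gordon's inequality}
Let $T$ be a nonempty subset of the unit sphere of $\R^m$, with Gaussian width $w(T)=\E\sup_{x\in T}g\T x$, where $g\sim\N(0,I_m)$. If $G\in\R^{m\times p}$ is standard, Gordon's comparison theorem~\cite{Gordon} and Gaussian concentration give
\begin{equation}\label{eq:gordon}
\mathbb P\Big\{\inf_{x\in T}\norm{G\T x}\le\sqrt{p-1}-w(T)-t\Big\}\le e^{-t^2/2},\qquad t\ge0.
\end{equation}

\paragraph{Minimax theorem}
If $f$ is continuous and convex--concave on a product of two convex sets, the second of which is compact, then $\inf_x\max_yf(x,y)=\max_y\inf_xf(x,y)$~\cite{Sion}.

\section{Optimal error bounds for the low-rank approximation of a matrix}\label{sec:main}

\subsection{Deterministic analysis}

We first identify the worst compatible matrices. As in~\cite{EW,WC}, they are obtained by sending the dominant singular values to infinity.

\begin{lemma}\label{lem:reduce}
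Let $P$ be an orthogonal projection of rank $k$.
\begin{enumerate}
\item[(i)] A sketch $\Omega$ is $\eps$-accurate for $\{P\}$ if and only if $\E\tr(H/\Omega)\le(1+\eps)\tr(H(I-P))$ for all $H\succeq0$.
\item[(ii)] If $p<m$, then $r_2(\Omega,\{P\})=\E\big[\mu(\pi(\Omega),P)^{-1/2}\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For compatible $A$ we have $\norm{\underline A_k}_F^2=\tr(H(I-P))$, so the condition is sufficient. Conversely, let $H\succeq0$ and $\eta>0$. For $L$ large,
\[
H\preceq(1+\eta)(I-P)H(I-P)+LP,
\]
and the right-hand side is the Gram matrix of a compatible matrix. Monotonicity gives $\E\tr(H/\Omega)\le(1+\eps)(1+\eta)\tr(H(I-P))$, and we let $\eta\to0$.

(ii) Put $\mu=\mu(\pi(\Omega),P)$, so that $\norm{P[I-\pi(\Omega)]}_2^2=1-\mu$. Every $y\in\ker\Omega\T$ then satisfies $\norm{(I-P)y}^2\ge\mu\norm y^2$, with equality for some $y\ne0$ since $p<m$. If $A$ is compatible and $yy\T\preceq H$, then $\norm{(I-P)y}\le\sigma_{k+1}$. By~\eqref{eq:dual}, the error is at most $\mu^{-1/2}\sigma_{k+1}$. For $H=I-P+LP$ with $L\geq1$, the condition $yy\T\preceq H$ reads $\norm{(I-P)y}^2+\norm{Py}^2/L\le1$. The error thus increases to $\mu^{-1/2}$ as $L\to\infty$, and monotone convergence concludes the proof.
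\end{proof}

The next lemma explains the role of the program~\eqref{eq:kappa}. It bounds a regularized residual, which will later be shown to dominate the expected residual of a Gaussian sketch.

\begin{lemma}\label{lem:ridge}
Let $0<\eps\le1$, $Q\succeq0$, $K=\eps I+Q$ and $\kappa\ge\tr Q+c_\eps(Q,P)$. Let $C=\gamma AKA\T$ with $\gamma>0$, and assume that $d=\tr(C(I+C)^{-1})\ge32\kappa$. Then $R=A\T(I+C)^{-1}A$ satisfies
\[
\tr R\le\Big(1+\frac{32\eps\kappa}{d}\Big)\norm{A(I-P)}_F^2.
\]
\end{lemma}

\begin{proof}
Write $a=\tr Q$, $c=c_\eps(Q,P)$, $t=\norm{A(I-P)}_F^2$ and $s=\norm{K^{1/2}R}_F$. The matrix $\gamma RKR=A\T C(I+C)^{-2}A$ is bounded above both by $R$ and by $H-R$. We use the first bound on the range of $P$ and the second on its complement:
\[
\gamma s^2\le\tr(PR)+\tr\big((I-P)(H-R)\big)=t-\tr R+2\tr(PR).
\]
If $M$ attains $c$, then $\tr(PR)\le2\tr(M\T R)\le2\sqrt c\,s$ by the Cauchy--Schwarz inequality. Since also $\gamma s^2\ge8\sqrt c\,s-16c/\gamma$, we obtain
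\[
\tr R\le t-4\sqrt c\,s+16c/\gamma.
\]
Next, $d/\gamma=\tr(KR)=\eps\tr R+\tr(QR)\le\eps\tr R+\sqrt a\,s$. Hence
\[
\tr R\le t+\frac{16\eps c}{d}\tr R-4\sqrt c\,s\Big(1-\frac{4\sqrt{ac}}{d}\Big).
\]
The last term is nonpositive because $4\sqrt{ac}\le2\kappa\le d$. Finally $x=16\eps c/d$ is at most $1/2$, so that $(1-x)^{-1}\le1+2x$.
\end{proof}

\subsection{Stochastic analysis}

\subsubsection{Preparatory lemmas}

The first two lemmas concern Gaussian sketches. The matrix $(I+C)^{-1}$ below is the surrogate of~\cite{DLLM}, and the proof adapts an argument of Derezi\'nski and Rebrova~\cite{DR}.

\begin{lemma}\label{lem:expected}
Let $Z\sim\N(0,C)$ have $p$ columns, and let $d=\tr(C(I+C)^{-1})$. If $p\ge2d+2$, then $\E[I-\pi(Z)]\preceq(I+C)^{-1}$.
\end{lemma}

\begin{proof}
We may take $C=\diag(c_1\ge c_2\ge\cdots)\ne0$, so that $d>0$ and $p\ge3$. Changing the signs of rows preserves the law of $Z$, hence $\E[I-\pi(Z)]$ is diagonal. It suffices to bound its $i$th diagonal entry when $c_i>0$.

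Write the $i$th row of $Z$ as $\sqrt{c_i}\,g\T$, and let $Z'$ consist of the other rows. Set $D=\min\{\norm{Z'v}^2:g\T v=\norm g\}$ and $Y=D/\norm g^2$. Then
\[
[I-\pi(Z)]_{ii}=\min_v\norm{e_i-Zv}^2=\min_{x\in\R}\big\{(1-\sqrt{c_i}\,\norm g\,x)^2+Dx^2\big\}=\frac{Y}{Y+c_i}.
\]
By rotation invariance, $D$ is independent of $g$ and has the law of the squared distance from one column of $Z'$ to the span of the other $p-1$. If $C'$ is the covariance matrix of these columns, then $\E D=\E\norm{[I-\pi(C'^{1/2}G)]C'^{1/2}}_F^2$, where $G$ is standard with $p-1$ columns.

Let $j$ be the number of indices $l$ with $c_l>1$. The definition of $d$ gives $j<2d\le p-2$ and $\sum_{l>j}c_l\le2d-j\le p-j-2$. By~\eqref{eq:hmtF}, $\E D\le p-2$. Since $\E\norm g^{-2}=1/(p-2)$, we get $\E Y\le1$. Jensen's inequality now bounds the expected diagonal entry by $1/(1+c_i)$.
\end{proof}

\begin{lemma}\label{lem:projector}
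Let $0\preceq Q\prec I$, $K=Q(I-Q)^{-1}$, and let $\Omega\sim\N(0,K)$ have $p$ columns. Assume that $\sqrt{p-1}\ge\sqrt{\tr Q}+\sqrt k+t$ with $t\ge0$. Then, for every orthogonal projection $P$ of rank $k$,
\[
\mathbb P\{\mu(\pi(\Omega),P)<\mu(Q,P)\}\le e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Let $P=VV\T$, $\mu=\mu(Q,P)<1$ and $\Omega=K^{1/2}G$. Since $(I+K)^{-1}=I-Q$, we have $V\T(I+K)^{-1}V\preceq(1-\mu)I_k$. Equivalently,
\[
J=I+K-\frac{P}{1-\mu}\succeq0.
\]
If $\mu(\pi(\Omega),P)<\mu$, some $u\in\ker\Omega\T$ satisfies $u\T Pu>(1-\mu)\norm u^2$, that is, $u\T Ju<u\T Ku$. In this case $\ker G\T$ meets the subset
\[
T=\{K^{1/2}u:\ u\T Ku=1,\ u\T Ju\le1\}
\]
of the unit sphere. By~\eqref{eq:gordon}, it suffices to show that $w(T)\le\sqrt k+\sqrt{\tr Q}$ when $T$ is nonempty.

Decompose $u=u_1+u_2$ with $u_1\in\range((I+K)^{-1}V)$ and $V\T u_2=0$. Then $u_2\T Ju_1=0$, so $u_2\T(I+K)u_2\le u\T Ju\le1$. Let $\Pi=\pi(K^{1/2}(I+K)^{-1}V)$, which has rank at most $k$. For $K^{1/2}u\in T$,
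\[
g\T K^{1/2}u=(\Pi g)\T K^{1/2}u+((I-\Pi)g)\T K^{1/2}u_2\le\norm{\Pi g}+\norm{Q^{1/2}(I-\Pi)g}.
\]
Taking the expectation gives the required bound.
\end{proof}

The next two lemmas concern an arbitrary sketch $\Omega$ with $p$ columns. We call $\Xi\in\R^{m\times m}$ \emph{admissible} if it is a square-integrable function of $\Omega$ with $\range(\Xi)\subset\range(\Omega)$. To each weight $N\succ0$ we associate the matrix
\begin{equation}\label{eq:KN}
K_N=\E\big[\Omega(\Omega\T N\Omega)^\dagger\Omega\T\big]=N^{-1/2}\,\E\big[\pi(N^{1/2}\Omega)\big]\,N^{-1/2}.
\end{equation}
It plays the role of a covariance matrix for $\Omega$, relative to the weight $N$. The minimax theorem will later remove the dependence on $N$, in the spirit of Pietsch's factorization theorem~\cite{Pietsch}.

\begin{lemma}\label{lem:KN}
We have $\tr(K_NN)\le p$. If $\Xi$ is admissible, $M=\E\Xi$ and $z^2=\E\norm{N^{1/2}\Xi}_F^2$, then
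\begin{equation}\label{eq:CS}
\tr(F\T M)\le z\,\big(\tr(F\T K_NF)\big)^{1/2}\qquad\text{for all }F\in\R^{m\times m}.
\end{equation}
In particular, $\tr(M\T K^{-1}M)\le z^2$ for every positive definite $K\succeq K_N$.
\end{lemma}

\begin{proof}
The first claim holds because $\tr\pi(N^{1/2}\Omega)\le p$. Since $N^{1/2}\Xi=\pi(N^{1/2}\Omega)N^{1/2}\Xi$, the number $\tr(F\T\Xi)$ is the Frobenius inner product of $\pi(N^{1/2}\Omega)N^{-1/2}F$ and $N^{1/2}\Xi$. The Cauchy--Schwarz inequality gives~\eqref{eq:CS}. The choice $F=K^{-1}M$ gives the last claim.
\end{proof}

The best combination of the columns of $\Omega$ depends on $A$. The following lemma shows that a guarantee of the form~\eqref{eq:accurate} is always achieved by a combination that depends on $P$ and $\Omega$ only.

\begin{lemma}\label{lem:linear}
Let $\Omega$ be $\eps$-accurate for $\{P\}$. Then $p\ge k$, and there is an admissible $\Xi$ such that
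\begin{equation}\label{eq:cert}
\E\big[(I-\Xi)(I-\Xi)\T\big]\preceq(1+\eps)(I-P).
\end{equation}
Its mean $M$ satisfies $P-M-M\T\preceq\eps I$. For $0\preceq N\preceq I$, the number $z=(\E\norm{N^{1/2}\Xi}_F^2)^{1/2}$ satisfies
\begin{equation}\label{eq:energy}
z^2\le2\sqrt p\,z+\eps\tr N.
\end{equation}
\end{lemma}

\begin{proof}
The error must vanish for $H=P$, hence $p\ge k$. Let $\mathcal D$ be the set of symmetric matrices $B$ such that $B\succeq\E[(I-\Xi)(I-\Xi)\T]$ for some admissible $\Xi$. This set is convex. It is also closed, since bounded sequences in $L^2$ have weakly convergent subsequences and $\Xi\mapsto\E\norm{(I-\Xi)\T x}^2$ is weakly lower semicontinuous for each $x$.

Suppose that $(1+\eps)(I-P)\notin\mathcal D$. By separation, there is a symmetric $H$ with
\[
(1+\eps)\tr(H(I-P))<\inf_{B\in\mathcal D}\tr(HB).
\]
The infimum is bounded below, which forces $H\succeq0$, say $H=A\T A$. It then equals $\inf_\Xi\E\norm{A(I-\Xi)}_F^2=\E\tr(H/\Omega)$. For the last equality, take the pointwise minimizer $\Omega(A\Omega)^\dagger A$, replace it by zero where its norm exceeds $L$, and let $L\to\infty$. This contradicts Lemma~\ref{lem:reduce}(i) and proves~\eqref{eq:cert}.

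Expanding~\eqref{eq:cert} gives
\[
\E[\Xi\Xi\T]+(1+\eps)P\preceq M+M\T+\eps I.
\]
This implies the claim on $M$, and also $z^2\le2\,\E\tr(N\Xi)+\eps\tr N$. As $\Xi$ has rank at most $p$ and $\norm N_2\le1$, we have $\tr(N\Xi)\le\sqrt p\,\norm{N^{1/2}\Xi}_F$, which yields~\eqref{eq:energy}.
\end{proof}

\subsubsection{Minimax error bounds in expectation}

We begin with the Frobenius norm.

\begin{theorem}[Optimal sketch in Frobenius norm]\label{thm:F}
Let $\PP$ be any prior and let $0<\eps\le1$.
\begin{enumerate}
\item[(i)] Every sketch that is $\eps$-accurate for $\PP$ has $p\ge\kappa_\eps(\PP)/28$ columns.
\item[(ii)] Let $Q\succeq0$ and $\kappa\ge\tr Q+\sup_{P\in\PP}c_\eps(Q,P)$. If $\Omega\sim\N(0,\eps I+Q)$ has $p\ge64\kappa+2$ columns, then, for every $A$,
\[
\E\norm{[I_n-\pi(A\Omega)]A}_F^2\le\Big(1+\frac{64\eps\kappa}{p-2}\Big)\inf_{P\in\PP}\norm{A(I-P)}_F^2.
\]
\end{enumerate}
In particular, a minimizer in~\eqref{eq:kappa} gives a centered Gaussian sketch with $\lceil64\kappa_\eps(\PP)\rceil+2$ columns that is $\eps$-accurate for $\PP$.
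\end{theorem}

\begin{proof}
(ii) Let $K=\eps I+Q$. If $\rank A\le p$, the error vanishes almost surely, because $K\succ0$. Otherwise, choose $\gamma>0$ such that $C=\gamma AKA\T$ satisfies $\tr(C(I+C)^{-1})=(p-2)/2$. Lemma~\ref{lem:expected}, applied to $Z=\sqrt\gamma A\Omega$, bounds the expected squared error by $\tr(A\T(I+C)^{-1}A)$. We conclude by applying Lemma~\ref{lem:ridge} to each $P\in\PP$.

(i) For each $P\in\PP$, let $\Xi_P$ and its mean $M_P$ be given by Lemma~\ref{lem:linear}. By~\eqref{eq:cert}, the matrices $M_P$ are uniformly bounded. Hence
\[
\zeta(K)=\sup_{P\in\PP}\tr(M_P\T K^{-1}M_P)
\]
is finite, convex and continuous on $K\succ0$. We first construct one covariance matrix that serves all $P$. Consider
\[
f(K,N)=\tr\big((K-\eps I)N\big)+\tfrac12\zeta(K),\qquad K\succ0,\quad0\preceq N\preceq I.
\]
Fix $N$ and $0<\eta<1$. Put $N'=(1-\eta)N+\eta I$, so that $N\preceq N'\preceq I$, and put $K=K_{N'}+\eta I$. Lemma~\ref{lem:KN} gives $\tr(KN)\le p+\eta m$. Inequality~\eqref{eq:energy} for the weight $N'$ implies $z^2/2\le2p+\eps\tr N'$, so the same lemma gives $\zeta(K)/2\le2p+\eps\tr N'$. Therefore $f(K,N)\le3p+2\eta m$, and $\inf_Kf(K,N)\le3p$ for every $N$. By the minimax theorem,
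\[
\inf_{K\succ0}\Big\{\tr(K-\eps I)_++\tfrac12\zeta(K)\Big\}\le3p.
\]
Replacing $K$ by $\eps I+(K-\eps I)_+\succeq K$ does not increase this expression, and its infimum over $K\succeq\eps I$ is attained. We thus obtain $Q\succeq0$ such that, with $K=\eps I+Q$, $a=\tr Q$ and $b=\zeta(K)^{1/2}$,
\begin{equation}\label{eq:ab}
a+b^2/2\le3p.
\end{equation}

It remains to correct $M=M_P$ so that it satisfies the constraint in~\eqref{eq:kappa}. Let $\Delta=(P-M-M\T)_+$. Then $M+\Delta/2$ satisfies this constraint, and $0\preceq\Delta\preceq\eps I$ by Lemma~\ref{lem:linear}. With $u=\norm\Delta_F^2/\eps$, we have $\tr(K\Delta^2)\le\eps^2(u+a)$. Consequently,
\[
\eps u=\tr\big(\Delta(P-M-M\T)\big)\le\eps k+2b\,\big(\tr(K\Delta^2)\big)^{1/2}\le\eps k+2\eps b\sqrt{u+a}.
\]
We solve this inequality for $\sqrt{u+a}$ and use~\eqref{eq:ab} and $k\le p$:
\[
\sqrt{u+a}\le b+\sqrt{b^2+a+k}\le(\sqrt6+\sqrt7)\sqrt p.
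\]
Since $\norm{K^{-1/2}\Delta}_F^2\le u$, it follows that $c_\eps(Q,P)^{1/2}\le b+\sqrt u/2\le5\sqrt p$. This holds for every $P\in\PP$, so $\kappa_\eps(\PP)\le3p+25p$.
\end{proof}

\begin{remark}
Part (i) covers sketches that are deterministic, sparse or trained, sketches with dependent columns, and Gaussian sketches with a nonzero mean. Whenever one of them is $\eps$-accurate for a prior, a centered Gaussian sketch with a constant multiple of its columns is accurate with the same $\eps$.
\end{remark}

\begin{remark}
The optimal covariance matrix is safe if the prior is wrong. The choice $M=P/2$ gives $c_\eps(Q,P)\le k/(4\eps)$ for all $Q$ and $P$, and hence $\kappa_\eps(\PP)\le k/(4\eps)$. By part (ii), the covariance matrix that is optimal for $\PP$ satisfies~\eqref{eq:accurate} for all matrices once $p\ge32k/\eps+2$.
\end{remark}

In the spectral norm, a Gaussian sketch is asymptotically optimal without any additional column. The program~\eqref{eq:mu} is a constrained E-optimal design problem in the terminology of~\cite{Pukelsheim}.

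\begin{theorem}[Optimal sketch in spectral norm]\label{thm:S}
Let $\PP$ be any prior and let $k\le p<m$.
\begin{enumerate}
\item[(i)] Every sketch with $p$ columns satisfies $r_2(\Omega,\PP)\ge\mu_p(\PP)^{-1/2}$.
\item[(ii)] Assume that $\delta=2\big(\sqrt k+1+4\sqrt{\log p}\big)/\sqrt p\le1/2$. Let $Q_\star$ be a maximizer in~\eqref{eq:mu}, and let $Q=(1-\delta)Q_\star$. Then $\Omega\sim\N(0,Q(I-Q)^{-1})$ with $p$ columns satisfies
\[
r_2(\Omega,\PP)\le(1+2\delta)\,\mu_p(\PP)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $\E\pi(\Omega)$ is feasible in~\eqref{eq:mu}, and $X\mapsto\mu(X,P)^{-1/2}$ is convex on $X\succeq0$. The claim follows from Lemma~\ref{lem:reduce}(ii) and Jensen's inequality.

(ii) Fix $P=VV\T\in\PP$. Let $K=Q(I-Q)^{-1}$, $\rho=\mu(\pi(\Omega),P)^{-1/2}$ and $\mu=(1-\delta)\mu_p(\PP)$. Note that $\mu>0$, since $\mu_p(\PP)\ge p/m$. With $t=4\sqrt{\log p}$, we have
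\[
\sqrt{\tr Q}\le(1-\delta/2)\sqrt p\le\sqrt{p-1}-\sqrt k-t.
\]
By Lemma~\ref{lem:projector}, the event $\mathcal F=\{\rho>\mu^{-1/2}\}$ has probability at most $p^{-8}$.

On this event, we use the crude bound $\rho\le\norm\Omega_F\norm{(V\T\Omega)^\dagger}_F$, which follows from $\Omega\Omega\T\preceq\norm\Omega_F^2\,\pi(\Omega)$. Since $V\T KV\succeq\mu I_k$ and $p\ge16k$, relation~\eqref{eq:wishart} gives $\E\norm{(V\T\Omega)^\dagger}_F^2\le1/\mu$. Moreover $\tr K\le p/\delta\le p^{3/2}$, so $\E\norm\Omega_F^4\le3(p\tr K)^2\le3p^5$. H\"older's inequality with exponents $2,4,4$ yields
\[
\E[\rho\,\mathbf 1_{\mathcal F}]\le3^{1/4}p^{-3/4}\mu^{-1/2}\le\tfrac\delta2\,\mu^{-1/2}.
\]
Hence $\E\rho\le(1+\delta/2)(1-\delta)^{-1/2}\mu_p(\PP)^{-1/2}\le(1+2\delta)\mu_p(\PP)^{-1/2}$. Lemma~\ref{lem:reduce}(ii) concludes the proof.
\end{proof}

Prior knowledge need not concern the dominant subspace alone. One may know a bound on a weighted norm of $A$, or on the distance from $A\T A$ to an earlier Gram matrix. Such constraints are convex in $A\T A$, and Gaussian sketches remain near-optimal under all of them.

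\begin{theorem}[Convex information, spectral norm]\label{thm:convex}
Let $\mathcal H$ be a nonempty compact convex set of positive semidefinite matrices, and let $\tau>0$. Assume that some sketch $\Omega_0$ with $r$ columns satisfies $\E\norm{[I_n-\pi(A\Omega_0)]A}_2\le\tau$ whenever $A\T A\in\mathcal H$. Then, for every $p\ge6r$, there is $K\succeq0$ such that $\Omega\sim\N(0,K)$ with $p$ columns satisfies
\[
\E\norm{[I_n-\pi(A\Omega)]A}_2\le\big(1+20\sqrt{r/p}\,\big)\,\tau\qquad\text{whenever }A\T A\in\mathcal H.
\]
\end{theorem}

\begin{proof}
The function $\varphi(H)=\E\norm{H/\Omega_0}_2^{1/2}$ is monotone, and it is continuous on $H\succ0$. By~\eqref{eq:primal}, $\varphi(H+\eta I)$ decreases to $\varphi(H)$ as $\eta\downarrow0$. By compactness, $\max_{\mathcal H}\varphi(H+\eta I)$ tends to $\sup_{\mathcal H}\varphi$. At the cost of an arbitrarily small increase of $\tau$, we may therefore replace $\mathcal H$ by
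\[
\{H':\ 0\preceq H'\preceq H+\eta I\text{ for some }H\in\mathcal H\}.
\]
It suffices to prove the bound for this set with the constant $19$, and we scale so that $\tau=1$. Define the convex sets
\[
\mathcal H_1=\{N\in\mathcal H:N\preceq I\},\qquad
\mathcal K=\{K\succeq0:\ \norm y\le1+2\norm{K^{1/2}y}\text{ whenever }yy\T\in\mathcal H\}.
\]

We claim that the matrix $K_N$ of~\eqref{eq:KN}, formed from $\Omega_0$, lies in $\mathcal K$ for every positive definite $N\in\mathcal H_1$. Let $yy\T\in\mathcal H$, and put
\[
z=N\Omega_0(\Omega_0\T N\Omega_0)^\dagger\Omega_0\T y,\qquad s=\norm{N^{-1/2}z}.
\]
Then $\Omega_0\T(y-z)=0$, $zz\T\preceq s^2N$, $\norm z\le s$ and $\E s^2=y\T K_Ny$. For $0<\theta<1$, the matrix $H=(1-\theta)yy\T+\theta N$ belongs to $\mathcal H$. The Cauchy--Schwarz inequality gives $(y-z)(y-z)\T\preceq\big(\frac1{1-\theta}+\frac{s^2}{\theta}\big)H$. By~\eqref{eq:dual},
\[
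\norm{H/\Omega_0}_2^{1/2}\ge(\norm y-s)_+\Big(\frac1{1-\theta}+\frac{s^2}\theta\Big)^{-1/2}.
\]
Both factors are nonnegative, nonincreasing and convex functions of $s^2$, so their product is convex in $s^2$. We take expectations, apply Jensen's inequality and optimize over $\theta$. With $\bar s=\norm{K_N^{1/2}y}$, this gives $1\ge(\norm y-\bar s)/(1+\bar s)$, which is the claim.

The set $\mathcal H_1$ contains a positive definite matrix $N_0$. For $N\in\mathcal H_1$ and $N'=(1-\alpha)N+\alpha N_0$ with $0<\alpha<1$, Lemma~\ref{lem:KN} gives $\tr(K_{N'}N)\le r/(1-\alpha)$. Hence $\inf_{K\in\mathcal K}\tr(KN)\le r$. By the minimax theorem, a single $K\in\mathcal K$ satisfies $\tr(KN)\le1.01\,r$ for all $N\in\mathcal H_1$.

Now let $A\T A\in\mathcal H$, $B=AK^{1/2}$ and $\Omega=K^{1/2}G$. The hypothesis and the Eckart--Young theorem give $\norm{\underline A_r}_2\le1$, so $\underline A_r\T\underline A_r\in\mathcal H_1$. The singular values of $B$ therefore satisfy $\sum_{l>r}s_l^2\le\norm{\underline A_rK^{1/2}}_F^2\le1.01\,r$. By~\eqref{eq:dual} and the definition of $\mathcal K$,
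\[
\norm{[I_n-\pi(A\Omega)]A}_2\le1+2\norm{[I_n-\pi(BG)]B}_2.
\]
We apply~\eqref{eq:hmtS} with $j=\lceil p/2\rceil-1$, for which $s_{j+1}^2\le1.01\,r/(j+1-r)\le4(1.01\,r)/p$. The expected error is at most $1+2(4+2e)\sqrt{1.01\,r/p}\le1+19\sqrt{r/p}$.
\end{proof}

\section{Application to the Randomized Singular Value Decomposition with a warm start}\label{sec:warm}

Let $m\ge2k$, and let $\widehat V\in\R^{m\times k}$ have orthonormal columns, obtained for instance from an earlier matrix in a sequence. Given $\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$, let $\PP_\theta$ consist of the projections whose ranges make principal angles $\phi_1\ge\dots\ge\phi_k$ with $\range(\widehat V)$ such that $\phi_i\le\theta_i$ for all $i$. For this prior we obtain the leading constant in both norms.

\subsection{Error bounds in expectation in Frobenius norm}

\begin{theorem}[Value of a warm start in Frobenius norm]\label{thm:warm}
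Let $\nu=\sum_{i=1}^k(1-\cos\theta_i)^2$ and $p\ge2k+2$.
\begin{enumerate}
\item[(i)] Let $\Omega=[\widehat V,\ G]$, where $G$ is standard with $p-k$ columns. For every $A$ compatible with $\PP_\theta$,
\[
\E\norm{[I_n-\pi(A\Omega)]A}_F^2\le\Big(1+\frac{\nu}{p-2k-1}\Big)\norm{\underline A_k}_F^2.
\]
\item[(ii)] If $0\le\eps<\nu/(p+2k)$ and $m$ is large enough, no sketch with $p$ columns is $\eps$-accurate for $\PP_\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After a change of orthonormal bases, the dominant subspace is spanned by $V=\widehat V\cos\Phi+U\sin\Phi$. Here $\Phi=\diag(\phi_i)$, and $U\in\R^{m\times k}$ has orthonormal columns orthogonal to $\widehat V$. Complete $U$ to an orthogonal matrix $[U,\ U_\perp]$. The residual for $\Omega$ is $[I_n-\pi(BG)]B$, where $B=[I_n-\pi(A\widehat V)]A$. As $B\widehat V=0$,
\begin{equation}\label{eq:deflate}
\norm{\underline A_k}_F^2\ge\norm{B(I-VV\T)}_F^2=\norm B_F^2-\norm{BU\sin\Phi}_F^2=\norm{BU\cos\Phi}_F^2+\norm{BU_\perp}_F^2.
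\end{equation}
The matrices $G_1=U\T G$ and $G_2=U_\perp\T G$ are independent and standard. For $\Xi=GG_1^\dagger(I-\cos\Phi)U\T$, we have
\[
B(I-\Xi)=BU(\cos\Phi)U\T+BU_\perp U_\perp\T-BU_\perp G_2G_1^\dagger(I-\cos\Phi)U\T.
\]
The last term has mean zero. By~\eqref{eq:wishart},
\[
\E\norm{B(I-\Xi)}_F^2=\norm{BU\cos\Phi}_F^2+\Big(1+\frac{\norm{I-\cos\Phi}_F^2}{p-2k-1}\Big)\norm{BU_\perp}_F^2.
\]
Together with~\eqref{eq:deflate}, this proves (i).

(ii) Suppose that $\Omega$ is $\eps$-accurate. Let $\Theta=\diag(\theta_i)$ and $F=U(I-\cos\Theta)U\T$, where $U=[u_1,\dots,u_k]$ has orthonormal columns orthogonal to $\widehat V$. Averaging over a uniformly distributed $U$ shows that some choice satisfies
\[
\tr\big(F^2\,\E\pi(\Omega)\big)\le\frac{\nu p}{m-k}.
\]
Fix this $U$, let $P\in\PP_\theta$ project onto the range of $\widehat V\cos\Theta+U\sin\Theta$, and let $M$ be given by Lemma~\ref{lem:linear}. By~\eqref{eq:cert} and Jensen's inequality, $\norm{(I-M)\T u_i}\le\sqrt{1+\eps}\cos\theta_i$. Thus $u_i\T Mu_i\ge1-\cos\theta_i-\eps/2$, and
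\[
\tr(FM)\ge\nu-\tfrac\eps2\sqrt{k\nu}.
\]
For $N=I$, inequality~\eqref{eq:energy} gives $z\le2\sqrt p+\sqrt{\eps m}$. Inserting these estimates in~\eqref{eq:CS} and dividing by $\sqrt\nu$, we find
\[
\sqrt\nu\le\tfrac\eps2\sqrt k+\big(2\sqrt p+\sqrt{\eps m}\big)\sqrt{\frac p{m-k}}.
\]
As $m\to\infty$, the right-hand side tends to $\frac\eps2\sqrt k+\sqrt{\eps p}$. Since $\eps<k/p$, this limit is at most $\sqrt{\eps p}\,\big(1+\frac k{2p}\big)\le\sqrt{\eps(p+2k)}<\sqrt\nu$. This is a contradiction for large $m$.
\end{proof}

\begin{remark}
In large dimension and for $p\gg k$, the optimal relative excess is thus $\nu/p$. The target rank in the bound of~\cite{HMT} is replaced by $\nu=4\sum_i\sin^4(\theta_i/2)$, which is of fourth order in the angles. Angles of $60^\circ$ divide the excess by $4$, and angles of $30^\circ$ divide it by about $56$. The sketch in (i) needs no knowledge of the angles. Its range is the limit, as $L\to\infty$, of the range of a sketch with law $\N([L\widehat V,\ 0],I)$, which belongs to the class studied in~\cite{DGSV}.
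\end{remark}

\subsection{Error bounds in expectation in spectral norm}

\begin{corollary}[Value of a warm start in spectral norm]
For $k\le p<m$, Theorem~\ref{thm:S} applies to $\PP_\theta$ with
\[
\mu_p(\PP_\theta)=\max\Big\{\frac pm,\ \cos^2\theta_1+\frac{p-k}{m-k}\sin^2\theta_1\Big\}.
\]
\end{corollary}

\begin{proof}
The objective in~\eqref{eq:mu} is concave and invariant under the orthogonal maps that preserve $\range(\widehat V)$. We may therefore take $Q=\alpha\pi(\widehat V)+\beta(I-\pi(\widehat V))$ with $k\alpha+(m-k)\beta=p$. The objective becomes $\min\{\alpha,\ \alpha\cos^2\theta_1+\beta\sin^2\theta_1\}$. It is at most $p/m$ if $\alpha\le\beta$. On the segment where $\alpha\ge\beta$ it is affine, with endpoints $\alpha=\beta=p/m$ and $(\alpha,\beta)=\big(1,\frac{p-k}{m-k}\big)$.
\end{proof}

In this norm, it is thus optimal to use the warm start fully if $\cos^2\theta_1\ge k/m$, and to ignore it otherwise.

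\section{Analytical illustrations}\label{sec:illus}

\subsection{The optimal covariance matrix for a smoothness prior}

In the setting of~\cite{BT}, the dominant singular vectors are known to be smooth. We model this by requiring that every unit vector $v$ of the dominant subspace satisfy $v\T\Gamma^{-1}v\le1$, where $\Gamma=\diag(\gamma_1\ge\dots\ge\gamma_m>0)$ in a known basis. The prior is then $\PP_\Gamma=\{P:P\preceq\Gamma\}$. We assume $\gamma_k\ge2$, and we set $\omega_i=\min\{\gamma_i,1\}$ and
\[
\beta_\eps=\min_{x\ge k}\Big\{x+\sum_{i=1}^m\Big(\frac{k\omega_i^2}{x}-\eps\Big)_+\Big\}.
\]

\begin{corollary}[Smoothness prior in Frobenius norm]
Let $0<\eps\le1$. Every sketch that is $\eps$-accurate for $\PP_\Gamma$ has at least $\beta_\eps/451$ columns. If $x$ attains $\beta_\eps$, the centered Gaussian sketch with covariance matrix $K=\diag(\max\{\eps,\ k\omega_i^2/x\})$ is $\eps$-accurate for $p\ge128\beta_\eps+2$.
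\end{corollary}

\begin{proof}
Let $P\in\PP_\Gamma$, and let $M$ be the upper triangular matrix with $M+M\T=P$. If $E_i$ projects onto the coordinates $i,\dots,m$, then $\norm{E_iP}_2^2=\norm{E_iPE_i}_2\le\omega_i$. The $i$th row of $M$ thus has squared norm at most $\norm{E_iPe_i}^2\le\omega_iP_{ii}$. Hence
\[
\tr(M\T K^{-1}M)\le\frac xk\sum_i\frac{P_{ii}}{\omega_i}\le\frac xk\big(\tr P+\tr(\Gamma^{-1}P)\big)\le2x.
\]
Theorem~\ref{thm:F}(ii) applies with $Q=K-\eps I$ and $\kappa=2\beta_\eps$, which gives the upper bound.

For the lower bound, let $Q$ attain $\kappa_\eps(\PP_\Gamma)$. Put $K=\eps I+Q$, $c=\sup_Pc_\eps(Q,P)$ and $x=\max\{k,16c\}$. Given distinct indices $i_1,\dots,i_k>k$, the vectors
\[
\sqrt{1-\omega_{i_l}/2}\;e_l+\sqrt{\omega_{i_l}/2}\;e_{i_l},\qquad l=1,\dots,k,
\]
span the range of some $P\in\PP_\Gamma$. If $M+M\T\succeq P$, then $M_{i_li_l}\ge\omega_{i_l}/4$. By the Cauchy--Schwarz inequality, the $i$th column of $M$ contributes at least $M_{ii}^2/K_{ii}$ to $\tr(M\T K^{-1}M)$. Therefore $\sum_l\omega_{i_l}^2/K_{i_li_l}\le16c\le x$. It follows that $K_{ii}\ge k\omega_i^2/x$ for all but at most $2k$ indices $i$. Each exceptional index contributes at most $1$ to the sum defining $\beta_\eps$, so
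\[
\beta_\eps\le x+\tr Q+2k\le16\kappa_\eps(\PP_\Gamma)+3k.
\]
We conclude with Theorem~\ref{thm:F}(i) and $p\ge k$.
\end{proof}

The optimal covariance matrix is therefore the \emph{square} of the envelope $\Gamma$, clipped above and below. Take $\gamma_i=2(k/i)^s$ with $s>0$, let $\eps\le1/2$, and let $m$ be large. Balancing the two terms in $\beta_\eps$ gives the following orders for the least number of columns, with constants that depend on $s$ only.
\[
\begin{array}{c|ccc}
 & 0<s<1/2 & s=1/2 & s>1/2\\ \hline
\text{optimal sketch} & k\,\eps^{-\frac{1-2s}{1+2s}} & k\sqrt{\log(1/\eps)} & k
\end{array}
\]
By rotation invariance and~\cite{EW}, the standard Gaussian sketch needs of the order of $k/\eps$ columns in all three cases.

\subsection{Information that Gaussian sketches cannot use}

Theorems~\ref{thm:F} and~\ref{thm:S} leave the trailing part of $A$ free, and Theorem~\ref{thm:convex} assumes convexity. The next example shows that Gaussian sketches can be far from optimal without such an assumption. Let $m$ be even, and split $\R^m$ into orthogonal subspaces $S_1$ and $S_2$ of dimension $m/2$, with projections $\Pi_1$ and $\Pi_2$. Let
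\[
\mathcal H=\{m\,vv\T+\Pi_{3-i}:\ i\in\{1,2\},\ v\in S_i,\ \norm v=1\}.
\]

\begin{proposition}
Some sketch with two columns has spectral error at most $1$ almost surely whenever $A\T A\in\mathcal H$. Every sketch $\Omega\sim\N(\widehat\Omega,K)$ with $p\le m/100$ columns has expected spectral error at least $\sqrt{m/p}/25$ for some $A$ with $A\T A\in\mathcal H$.
\end{proposition}

\begin{proof}
For the first claim, take one standard Gaussian vector $g_i$ in each $S_i$. If $v\in S_i$, the choice $\xi=(v\T x/v\T g_i)g_i$ in~\eqref{eq:primal} gives $H/\Omega\preceq I$.

For the second claim, let $S_i'\subset S_i$ be the subspace orthogonal to the columns of $\widehat\Omega$. Its dimension is at least $m/2-p\ge h$, where $h=\lceil m/5\rceil+1$. Let $\ell_i$ be the $h$th largest eigenvalue of the compression of $K$ to $S_i'$. By symmetry we may assume $\ell_1\le\ell_2$. Choose a unit vector $v\in S_1'$ with $v\T Kv=\ell_1$, and let $H=m\,vv\T+\Pi_2$. There are standard Gaussian $g\in\R^p$ and $G\in\R^{h\times p}$, possibly dependent, such that
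\[
|v\T\Omega a|\le\sqrt{\ell_1}\,\norm g\,\norm a,\qquad\norm{\Pi_2\Omega a}\ge\sqrt{\ell_2}\,\sigma_{\min}(G)\,\norm a\qquad\text{for all }a\in\R^p.
\]
By~\eqref{eq:gordon} with $t=2$ and Markov's inequality, both $\sigma_{\min}(G)\ge\sqrt m/7$ and $\norm g\le2\sqrt p$ hold with probability at least $1-e^{-2}-1/4>0.6$. On this event, $\norm{\Pi_2\xi}\ge\rho\,|v\T\xi|$ for all $\xi\in\range(\Omega)$, where $\rho=\sqrt{m/p}/14$. By~\eqref{eq:primal},
\[
v\T(H/\Omega)v\ge\min_{x\in\R}\{m(1-x)^2+\rho^2x^2\}=\frac{m\rho^2}{m+\rho^2}\ge0.99\rho^2.
\]
The expected error is therefore at least $0.6\sqrt{0.99}\,\rho\ge\sqrt{m/p}/25$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For arbitrary prior information on the dominant singular subspace, we have characterized the best error of a randomized range finder and have shown that a centered Gaussian sketch achieves it. The covariance matrix is given by a convex program. The result is sharp up to an absolute constant in the number of columns for the Frobenius norm (Theorem~\ref{thm:F}), and up to a factor $1+o(1)$ in the error for the spectral norm (Theorem~\ref{thm:S}). Gaussian sketches remain near-optimal under convex information on the Gram matrix (Theorem~\ref{thm:convex}). A warm start replaces the target rank in the classical bound by $\sum_i(1-\cos\theta_i)^2$, and this is optimal to leading order (Theorem~\ref{thm:warm}).

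Several questions remain open. The constants in Theorem~\ref{thm:F} have not been optimized, and we do not know whether Gaussian sketches attain the leading constant in the Frobenius norm for every prior. As in~\cite{DGSV}, our results concern the approximation $\pi(A\Omega)A$ before any truncation to rank $k$. Finally, the lower bounds apply to sketches drawn before any product with $A$ is seen. The optimal use of a prior over several passes, as in subspace iteration, is still to be determined.

\begin{thebibliography}{99}

\bibitem{AGH}
{\sc D.~Akhtiamov, R.~Ghane, and B.~Hassibi}, {\em A precise performance analysis of the randomized singular value decomposition}, arXiv:2510.06490, 2025.

\bibitem{BT}
{\sc N.~Boull\'e and A.~Townsend}, {\em A generalization of the randomized singular value decomposition}, in International Conference on Learning Representations, 2022, arXiv:2105.13052.

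\bibitem{DLLM}
{\sc M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney}, {\em Precise expressions for random projections: Low-rank approximation and randomized Newton}, arXiv:2006.10653, 2020.

\bibitem{DR}
{\sc M.~Derezi\'nski and E.~Rebrova}, {\em Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition}, arXiv:2208.09585, 2022.

\bibitem{DGSV}
{\sc Y.~Diouane, S.~G\"urol, A.~Scotto di Perrotolo, and X.~Vasseur}, {\em A general error analysis for randomized low-rank approximation methods}, arXiv:2206.08793, 2022.

\bibitem{EW}
{\sc E.~N. Epperly and R.~J. Webber}, {\em Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{Gordon}
{\sc Y.~Gordon}, {\em On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math.~1317, Springer, 1988, pp.~84--106.

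\bibitem{HMT}
{\sc N.~Halko, P.-G. Martinsson, and J.~A. Tropp}, {\em Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Review, 53 (2011), pp.~217--288.

\bibitem{IVY}
{\sc P.~Indyk, A.~Vakilian, and Y.~Yuan}, {\em Learning-based low-rank approximations}, in Advances in Neural Information Processing Systems 32, 2019.

\bibitem{Pietsch}
{\sc A.~Pietsch}, {\em Absolut $p$-summierende Abbildungen in normierten R\"aumen}, Studia Mathematica, 28 (1967), pp.~333--353.

\bibitem{Pukelsheim}
{\sc F.~Pukelsheim}, {\em Optimal Design of Experiments}, SIAM, Philadelphia, 2006.

\bibitem{SDGV}
{\sc A.~Scotto di Perrotolo, Y.~Diouane, S.~G\"urol, and X.~Vasseur}, {\em A general error analysis for randomized low-rank approximation with application to data assimilation}, arXiv:2405.04811, 2024.

\bibitem{Sion}
{\sc M.~Sion}, {\em On general minimax theorems}, Pacific Journal of Mathematics, 8 (1958), pp.~171--176.

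\bibitem{WC}
{\sc R.~Witten and E.~Cand\`es}, {\em Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds}, Algorithmica, 72 (2015), pp.~264--281.

\end{thebibliography}

\end{document}
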